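\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{A Row Domination Proof of the Information Leakage Bound under Blowfish Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blowfish privacy asks a mechanism to respond similarly on databases that are adjacent in a graph determined by a privacy policy. Edwards, Rubinstein, Zhang and Zhou bounded the min-entropy leakage of such mechanisms in terms of the diameters of the graph's components. This paper derives their theorem from a single entrywise inequality: every row of the channel matrix lies below one fixed weighted sum of rows. The proof takes a few lines from the definitions, and needs no automorphisms, no transformation of the channel and no reduction to a uniform prior. It also replaces diameters by radii, and applies to uncountable domains. A construction attains the radius bound exactly at every privacy level.
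\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ifferential} privacy~\cite{DMNS} limits how far a change to one record can move the response distribution of a mechanism. The Blowfish framework of He \emph{et al.}~\cite{HMD} lets a policy decide which changes must be hidden, and so replaces the usual graph of neighbouring databases by an arbitrary one. Min-entropy leakage~\cite{Smith} measures a different risk: how much a response improves an adversary's chance of guessing the whole database.

Edwards \emph{et al.}~\cite{ERZZ} connected the two notions. They proved that if the components of the graph have diameters $d_1,\ldots,d_q$, then a mechanism with Blowfish privacy level $\epsilon$ leaks at most $\log\sum_t e^{\epsilon d_t}$, whatever the prior. Their proof passes to the uniform prior, transforms the channel into a square matrix with column maxima on the diagonal, averages over graph automorphisms, and estimates the trace.

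Our aim is to prove this theorem directly. Choose one row of the channel matrix from each component, scale the $t$th by $e^{\epsilon d_t}$, and add. Privacy makes the resulting vector an upper bound on every row, and the sum of its entries is $\sum_t e^{\epsilon d_t}$. The theorem follows at once.

After reviewing earlier work, we fix definitions in Section~\ref{sec:bg} and state our results in Section~\ref{sec:main}. The entire proof of the main theorem is Section~\ref{sec:proof}.

\subsection{Related Work}

Alvim \emph{et al.}~\cite{Alvim} bounded the leakage of differentially-private mechanisms using matrix transformations suited to distance-regular and vertex-transitive graphs. Edwards \emph{et al.}~\cite{ERZZ} adapted that method to arbitrary graphs. Theirs is the only earlier proof of the full Blowfish bound known to us. Its final estimate picks a vertex in each component and chains the privacy inequality along paths. We keep this idea, and show that the preparation for it is unnecessary (Section~\ref{sec:compare}).

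For ordinary differential privacy on $n$ records, chaining along paths is known as group privacy. Dwork \emph{et al.}~\cite{DFHPRR} use it to bound max-information by $\epsilon n$, and Cuff and Yu~\cite{CY} give the same bound for Sibson's mutual information. On a connected graph our proof reduces to this familiar argument. Closest in spirit is the work of Barthe and K\"opf~\cite{BK}, who obtain the leakage bound $\epsilon n$ for binary records without symmetrisation, and improve it by covering the input domain with sets of small diameter.

The remaining ingredients are also standard. Bounding a channel by one dominating measure is the order-infinity case of Sibson's information radius~\cite{Sibson}, which Issa \emph{et al.}~\cite{IWK} identify with maximal leakage. Replacing each prior probability by the largest one is the step behind the result of Braun \emph{et al.}~\cite{BCP} that uniform priors leak the most. Our contribution is to combine these ideas into one inequality that yields the whole theorem. The proof assumes none of the cited results.

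\section{Background}\label{sec:bg}

Logarithms are natural, and $[m]=\{1,\ldots,m\}$. As in~\cite{ERZZ}, input and output sets are finite unless we say otherwise.

\subsection{Blowfish Privacy}

A \emph{policy} $P=(G,\X)$ consists of a simple \emph{secret graph} $G$ on a set $\T$ of record values, and a set $\X\subseteq\T^n$ of permissible databases. It determines an undirected \emph{database adjacency graph} $(\X,\sim)$~\cite[Definitions~2 and~3]{ERZZ}.

Our upper bounds hold for every undirected graph on $\X$, so the rule producing $\sim$ plays no part in them. Examples and the tightness construction use only unconstrained policies, $\X=\T^n$. There, two databases are adjacent exactly when they differ in one record and its two values are adjacent in $G$~\cite[Theorem~1]{ERZZ}. Thus $(\X,\sim)$ is the $n$th Cartesian power of $G$, in which distances add over coordinates.

\begin{definition}[Blowfish privacy]\label{def:blowfish}
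For $\epsilon>0$, a randomised mechanism $\mathcal{K}$ on $\X$ is \emph{$(\epsilon,P)$-Blowfish private} if
\[
\Pr(\mathcal{K}(x)\in S)\le e^\epsilon\Pr(\mathcal{K}(x')\in S)
\]
whenever $x\sim x'$ and $S$ is a measurable set of responses.
\end{definition}

Let $\X_1,\ldots,\X_q$ be the connected components of $(\X,\sim)$. The \emph{eccentricity} of a vertex is its greatest distance to a vertex of the same component. The largest eccentricity in $\X_t$ is its \emph{diameter} $d_t$, and the smallest is its \emph{radius} $r_t\le d_t$. A vertex of $\X_t$ with eccentricity $r_t$ is a \emph{centre}.

\subsection{Quantitative Information Flow}

A mechanism with response set $\Z$ has \emph{channel matrix} $K_{x,z}=\Pr(\mathcal{K}(x)=z)$. Its rows are non-negative and sum to one. Blowfish privacy is equivalent to
\begin{equation}\label{eq:edge}
K_{x,z}\le e^\epsilon K_{x',z}
\quad\text{for all } x\sim x' \text{ and } z\in\Z.
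\end{equation}
Let the input $X$ have prior $\pi$, and let $Z$ be the response. The \emph{vulnerabilities}
\[
V(X)=\max_x\pi_x,\qquad
V(X|Z)=\sum_z\max_x\pi_xK_{x,z}
\]
are the best probabilities of guessing $X$ before and after seeing $Z$. Their negative logarithms are the min-entropies $H_\infty(X)$ and $H_\infty(X|Z)$. The \emph{information leakage} is
\[
I_\infty(X;Z)=H_\infty(X)-H_\infty(X|Z)=\log\frac{V(X|Z)}{V(X)}.
\]

\section{Main Results}\label{sec:main}

We state the bound, illustrate it and show that it is attained. Its proof follows in Section~\ref{sec:dom}.

\begin{maintheorem}[Leakage under Blowfish privacy]\label{thm:main}
Let $\epsilon>0$, and let $P$ be a policy whose adjacency graph has components of radii $r_1,\ldots,r_q$ and diameters $d_1,\ldots,d_q$. For every $(\epsilon,P)$-Blowfish-private mechanism and every prior,
\begin{equation}\label{eq:main}
I_\infty(X;Z)\le\log\sum_{t=1}^q e^{\epsilon r_t}
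\le\log\sum_{t=1}^q e^{\epsilon d_t}.
\end{equation}
\end{maintheorem}

The diameter bound is \cite[Main Theorem~3]{ERZZ}. For a uniform prior we have $H_\infty(X)=\log|\X|$, and rearranging gives the conditional min-entropy bound of \cite[Theorem~2]{ERZZ}. The radius bound is strictly smaller whenever some $r_t<d_t$.

\begin{example}\label{ex:threshold}
Take $\T=[m]$ and $\X=\T^n$, and join distinct values $u,v$ in $G$ when $|u-v|\le\theta$, for an integer $\theta\ge1$. Their distance in $G$ is $\lceil|u-v|/\theta\rceil$. The adjacency graph is therefore connected, with diameter $n\lceil(m-1)/\theta\rceil$ and radius $n\lceil\lfloor m/2\rfloor/\theta\rceil$. For $m=4$ and $\theta=1,2,3$, the bounds $3\epsilon n$, $2\epsilon n$, $\epsilon n$ plotted in \cite[Fig.~2]{ERZZ} become $2\epsilon n$, $\epsilon n$, $\epsilon n$.
\end{example}

Edwards \emph{et al.} show that their bound is tight in the limit $\epsilon\downarrow0$~\cite[Theorem~5]{ERZZ}. The radius bound can be met with no limit taken.

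\begin{theorem}[Exact tightness]\label{thm:tight}
For every $\epsilon>0$ and all integers $r_1,\ldots,r_q\ge0$, there are a policy $P$ with these component radii and an $(\epsilon,P)$-Blowfish-private mechanism whose leakage under the uniform prior equals $\log\sum_t e^{\epsilon r_t}$.
\end{theorem}

\begin{IEEEproof}
Put $a=e^\epsilon$, choose an integer $m\ge a+1$, and put $b=(m-a)/(m-1)$. Then $1/a\le b\le1$, since $a>1$ and
\[
ab-1=\frac{(a-1)(m-a-1)}{m-1}\ge0.
\]
Consider the star with hub $0$ and leaves $1,\ldots,m$. Define a channel from its vertices to $[m]$ by
\[
W_{u,z}=\begin{cases}
1/m,&u=0,\\
a/m,&u=z,\\
b/m,&\text{otherwise.}
\end{cases}
\]
Each row sums to one. The ratio of a leaf's entry to the hub's is $a$ or $b$, so~\eqref{eq:edge} holds in both directions on every edge. Each column has maximum $a/m$.

The hub has eccentricity $1$ and the leaves have eccentricity $2$, so the $r$th Cartesian power of the star has radius $r$. On this graph, apply $W$ independently to each coordinate. The resulting channel satisfies~\eqref{eq:edge}, because an edge changes only one factor. Its $m^r$ columns each have maximum $(a/m)^r$, so the column maxima sum to $a^r$. For $r=0$, use a single vertex with a single response.

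Let $G$ be the disjoint union of these graphs for $r=r_1,\ldots,r_q$, and let $K$ be the block diagonal matrix of their channels. The unconstrained one-record policy with secret graph $G$ has adjacency graph $G$, so $K$ is private for it. Under the uniform prior,
\[
\frac{V(X|Z)}{V(X)}=\sum_z\max_xK_{x,z}=\sum_{t=1}^q a^{r_t},
\]
as required.
\end{IEEEproof}

\section{Row Domination}\label{sec:dom}

\subsection{Proof of Main Theorem~\ref{thm:main}}\label{sec:proof}

Choose a centre $c_t$ in each component. Any $x\in\X_t$ is joined to $c_t$ by a path of at most $r_t$ edges, and applying~\eqref{eq:edge} along it gives $K_{x,z}\le e^{\epsilon r_t}K_{c_t,z}$. Since $\pi_x\le V(X)$ and all entries are non-negative, every $x\in\X$ and $z\in\Z$ satisfy
\begin{equation}\label{eq:dom}
\pi_xK_{x,z}\le V(X)\sum_{t=1}^q e^{\epsilon r_t}K_{c_t,z}.
\end{equation}
The right side does not depend on $x$. Maximise over $x$ and sum over $z$. As each row of $K$ sums to one,
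\[
V(X|Z)\le V(X)\sum_{t=1}^q e^{\epsilon r_t}.
\]
Dividing by $V(X)$, taking logarithms and using $r_t\le d_t$ gives~\eqref{eq:main}.\hfill\IEEEQED

\subsection{Relationship to the Symmetrisation Proof}\label{sec:compare}

The argument of~\cite{ERZZ} makes three reductions before its path estimate.
\begin{enumerate}
\item It replaces the prior by the uniform one, citing~\cite{BCP}.
\item It replaces $K$ by a square channel with column maxima on the diagonal and the same privacy and leakage (Lemma~6 there, which relies on a lemma of Alvim \emph{et al.}).
\item It averages that channel over a group of automorphisms (Lemmata~2--5 and~7 there).
\end{enumerate}
The third can be skipped by taking the trivial group, since the final estimate never uses equality of diagonal entries within orbits. The proof so shortened still rests on the first two.

Inequality~\eqref{eq:dom} removes these as well. The diagonal form serves to assign each column to one component, so that its maximum can be compared with that component's chosen row. We instead compare each column with the chosen rows of \emph{all} components. The extra terms cost nothing, because the estimate in~\cite{ERZZ} ends by enlarging partial row sums to full ones anyway. There is then no need to locate the column maxima, or to build a second channel and verify its properties.

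\subsection{Uncountable Domains}

Edwards \emph{et al.} close by asking whether their argument extends to uncountable $\T$. Row domination does. An exact guess of a continuously distributed input succeeds with prior probability zero, so we score guesses by an arbitrary gain function, following~\cite{ACPS}.

\begin{theorem}\label{thm:general}
Let $K$ be a Markov kernel between measurable spaces $\X$ and $\Z$ that satisfies Definition~\ref{def:blowfish} for a graph on $\X$ with $q<\infty$ components, of finite radii $r_t$. Let $\mathcal{W}$ be a measurable space of guesses. For every prior $\pi$, jointly measurable gain $g:\X\times\mathcal{W}\to[0,\infty)$ and measurable guessing rule $f:\Z\to\mathcal{W}$,
\[
\mathbb{E}\,g(X,f(Z))\le
\Bigl(\sum_{t=1}^q e^{\epsilon r_t}\Bigr)
\sup_{w\in\mathcal{W}}\mathbb{E}\,g(X,w).
\]
\end{theorem}

\begin{IEEEproof}
Centres $c_t$ exist because the eccentricities are non-negative integers. Define the finite measure $\mu=\sum_t e^{\epsilon r_t}K(c_t,\cdot)$. Chaining along paths gives $K(x,S)\le\mu(S)$ for every $x$ and measurable $S$. By this and Tonelli's theorem,
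\begin{align*}
\mathbb{E}\,g(X,f(Z))
&\le\int_{\Z}\int_{\X}g(x,f(z))\,\pi(dx)\,\mu(dz)\\
&\le\mu(\Z)\sup_w\mathbb{E}\,g(X,w).
\end{align*}
Finally, $\mu(\Z)=\sum_t e^{\epsilon r_t}$.
\end{IEEEproof}

On finite sets, the gain $g(x,w)=\mathbf{1}[x=w]$ and an optimal rule $f$ recover Main Theorem~\ref{thm:main}.

\begin{example}
Use the threshold policy of Example~\ref{ex:threshold} with $\T=[0,1]$ and real $\theta>0$. The graph on $[0,1]^n$ is connected, with centre $(\frac12,\ldots,\frac12)$ and radius $n\lceil1/(2\theta)\rceil$. A private response therefore multiplies the adversary's best expected gain by at most $\exp(\epsilon n\lceil1/(2\theta)\rceil)$.
\end{example}

\section{Conclusions}

The leakage bound for Blowfish privacy holds because one weighted sum of rows dominates the whole channel. This observation proves the theorem of Edwards \emph{et al.} for all policies and priors straight from the definitions. It also sharpens the bound to the best one expressible through $\epsilon$ and the component radii, and carries it to uncountable domains.

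\end{document}
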